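# Linear Convergence Rates for First and Second Order Total Variation Regularisation on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all true solutions for which total variation regularisation of first or second order on a two-dimensional torus converges linearly in $L^1$, that is, with an error of the order of the noise level. The operator is assumed to map into a Hilbert space, to have a continuous kernel, and to be injective on measures. It may be arbitrarily ill-posed, and the answer does not depend on it. For the isotropic first order total variation, only constants admit a linear rate. For the total variation of the Hessian in the nuclear norm, the rate is linear if and only if the solution is piecewise affine and its convex and concave creases meet only at right angles. For the Frobenius norm, it is linear if and only if the solution is a piecewise affine function of a single coordinate. No source condition or regularity of the solution is assumed, and the necessity holds for every parameter choice. The first order result and the sufficiency extend to higher dimensions.

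## 1 Introduction

Consider an ill-posed linear operator equation

$$Ax=y \tag{1}$$

with true solution $x^\dagger$ and data $y^\delta$ satisfying $\|y^\delta-y\|\le\delta$. A standard way of approximating $x^\dagger$ is to compute a minimiser $x_\alpha^\delta$ of

$$\mathcal T_{\alpha,y^\delta}(x):=\|Ax-y^\delta\|^2+\alpha\mathcal R(x). \tag{2}$$

If $\mathcal R$ is the $\ell^1$-norm and $x^\dagger$ is sparse, the error can be of order $\delta$, however ill-posed (1) is. The conditions for this linear rate are well understood (see [12, 14, 15]). For convex regularisation terms in finite dimensions, linear convergence has been characterised in [21].

Grasmair [13] derived linear rates for positively homogeneous functionals from a range condition and restricted injectivity. His results cover group sparsity and discrete total variation. He also observed that their reliance on a finite dimensional space appears to rule out the continuous total variation, whether of first or of higher order. This leaves open whether these methods can converge linearly at all, and which functions would then play the role of sparse vectors.

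The available results are of a different kind. Under a range condition, the Bregman distance is of order $\delta$ [5], the level sets of first order reconstructions converge [6, 18], and an additional non-degeneracy condition gives stability of the number of shapes [7]. For the anisotropic first order total variation and Fourier data, an $L^1$-error of order $\delta^{1/2}$, in our normalisation of the noise, is obtained in [17]. In one dimension, second order regularisation reduces to the recovery of point masses, which is treated in [4, 9]. In several dimensions, functionals of the Hessian have been studied in [8, 20], and recent work concerns their extreme points and approximation by piecewise affine functions [1, 2]. We are not aware of a linear rate in norm for these functionals and severely ill-posed problems, nor of a converse result.

This paper answers both questions for orders one and two on a two-dimensional flat torus $\mathbb T$. Let $A$ map into a Hilbert space, have a continuous kernel, and be injective on measures. Gaussian deblurring is an example. For an arbitrary $u^\dagger\in L^1(\mathbb T)$ we show that the $L^1$-error is of order $\delta$ precisely in the following cases (see Theorem 7.1):

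- For the isotropic first order total variation, $u^\dagger$ is constant.
- For the second order total variation with the Frobenius norm, $u^\dagger$ is a piecewise affine function of a single coordinate.
- For the second order total variation with the nuclear norm, $u^\dagger$ is piecewise affine, and its valleys and ridges meet only at right angles.

In these cases every parameter choice $\alpha\sim\delta$ gives the linear rate. In all other cases it fails, even if $\alpha$ is chosen with knowledge of $u^\dagger$ and of the noise. Thus the obstruction seen in [13] is real for order one, while linear rates do exist for order two. Piecewise affinity with finitely many pieces is a consequence of the rate, not an assumption.

In Section 2 we prove an abstract converse result: for a compact operator, a linear rate forces the source elements to span an affine space of finite codimension. Section 3 introduces the setting, and Section 4 treats the first order. For the second order, we derive the rates in Section 5 and their converse in Section 6. Section 7 contains the resulting characterisation, together with what we can prove in higher dimensions.

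## 2 Linear Convergence Rates

**Assumption 2.1.** The following conditions hold:

1. $X$ is a Banach space, $Y$ is an infinite dimensional Hilbert space, and $A\colon X\to Y$ is linear and compact with dense range.
2. $\mathcal R\colon X\to[0,+\infty]$ is convex, lower semi-continuous and positively homogeneous, and has dense domain.
3. The functional (2) has a minimiser for all $\alpha>0$ and $y^\delta\in Y$. ■

Fix $x^\dagger\in X$ and put $y=Ax^\dagger$. We recall from [13, Lemma 2.3] that $\xi\in\partial\mathcal R(x)$ if and only if $\langle\xi,\cdot\rangle\le\mathcal R$ and $\langle\xi,x\rangle=\mathcal R(x)$.

Upper bounds will follow from a variational inequality, as in [16].

**Lemma 2.2.** *Assume that $\mathcal R(x^\dagger)<\infty$ and that there are $C_1,C_2>0$ with*

$$\|x-x^\dagger\|\le C_1\bigl(\mathcal R(x)-\mathcal R(x^\dagger)\bigr)+C_2\|A(x-x^\dagger)\|\qquad\text{for all }x\in X. \tag{3}$$

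*Then $\|x_\alpha^\delta-x^\dagger\|=O(\delta)$ for $\alpha\sim\delta$.*

*Proof.* Let $s=\|Ax_\alpha^\delta-y^\delta\|$. Comparison with $x^\dagger$ gives $\mathcal R(x_\alpha^\delta)-\mathcal R(x^\dagger)\le(\delta^2-s^2)/\alpha$. Hence

$$\|x_\alpha^\delta-x^\dagger\|\le C_1\frac{\delta^2-s^2}{\alpha}+C_2(s+\delta)\le C_1\frac{\delta^2}{\alpha}+C_2\delta+\frac{C_2^2}{4C_1}\alpha .\qquad\square$$

For the converse we use the worst case error under the best possible parameter choice,

$$\mathcal E(\delta):=\sup_{\|y^\delta-y\|\le\delta}\ \inf\bigl\{\|x-x^\dagger\|:\ \alpha>0,\ x\in\arg\min\mathcal T_{\alpha,y^\delta}\bigr\}.$$

The weakest reasonable form of a linear rate is then

$$\liminf_{\delta\to0}\ \mathcal E(\delta)/\delta<\infty. \tag{4}$$

Denote the closed convex set of source elements and the orthogonal complement of its affine hull by

$$F:=\{\omega\in Y:A^*\omega\in\partial\mathcal R(x^\dagger)\},\qquad \mathcal N:=\{\eta\in Y:\langle\omega-\omega',\eta\rangle=0\text{ for all }\omega,\omega'\in F\}.$$

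The next proof passes to the limit in the dual variables. Related limits are used in [9] and [21].

**Theorem 2.3.** *Let Assumption 2.1 and (4) hold, and let $\mathcal R(x^\dagger)\in(0,+\infty]$. Then $F\ne\emptyset$, so that $\mathcal R(x^\dagger)<\infty$, and $\mathcal N$ is finite dimensional.*

*Proof.* Choose $C>0$ and $\delta_n\to0$ with $\mathcal E(\delta_n)<C\delta_n$. Let $K$ be the closure of $\{Aw:\|w\|\le C\}$, which is compact.

Fix a unit vector $\eta\in Y$. For the data $y+\delta_n\eta$ there are parameters $\alpha_n$ and minimisers $x_n=x^\dagger+\delta_nw_n$ with $\|w_n\|\le C$. With $c_n:=\alpha_n/(2\delta_n)$, the optimality condition reads

$$c_n\omega_n=\eta-Aw_n,\qquad A^*\omega_n\in\partial\mathcal R(x_n).$$

Along a subsequence, $Aw_n\to z\in K$ and $c_n\to c\in[0,+\infty]$.

Assume first that $c=0$. For $x\in\operatorname{Dom}\mathcal R$ we have $\langle\eta-Aw_n,Ax\rangle\le c_n\mathcal R(x)$, and thus $\langle\eta-z,Ax\rangle\le0$. Since $A(\operatorname{Dom}\mathcal R)$ is dense in $Y$, it follows that $\eta=z$.

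Assume now that $c>0$. Then $\omega_n$ converges to $\omega:=(\eta-z)/c$, where $\omega=0$ if $c=+\infty$. We have $\langle A^*\omega,\cdot\rangle\le\mathcal R$ and

$$\mathcal R(x^\dagger)\le\liminf_n\mathcal R(x_n)=\lim_n\langle\omega_n,Ax_n\rangle=\langle\omega,Ax^\dagger\rangle .$$

Hence $\omega\in F$. As $\mathcal R(x^\dagger)>0$, we have $0\notin F$, and therefore $c<\infty$.

If $F$ were empty, only the first case could occur, and the unit sphere of $Y$ would lie in $K$. This is impossible. So $F$ has an element $\omega_0\ne0$ of minimal norm.

Now let $\eta\in\mathcal N$, and suppose that $c>0$. For $\omega'\in F$, the monotonicity of $\partial\mathcal R$ gives $\langle\omega_n-\omega',Aw_n\rangle\ge0$. In the limit,

$$0\le\langle\omega-\omega',z\rangle=\langle\omega-\omega',\eta-c\omega\rangle=-c\langle\omega-\omega',\omega\rangle .$$

This characterises the element of minimal norm, so $\omega=\omega_0$. In both cases we have therefore shown that

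$$\eta=z+c\,\omega_0. \tag{5}$$

Here $c$ is bounded independently of $\eta$, because $K$ is bounded and $\omega_0\ne0$. The unit sphere of $\mathcal N$ is thus contained in a compact set. □

## 3 Well-posedness

From now on $\mathbb T=\mathbb R^d/\Lambda$ is a flat torus of dimension $d\ge2$, and $X=L^1(\mathbb T)$. We write $u^\dagger$ for the true solution, and we identify functions and measures on $\mathbb T$ with periodic ones on $\mathbb R^d$.

**Assumption 3.1.** There is a continuous map $k$ from $\mathbb T$ into a Hilbert space $Y$ such that $Am=\int_{\mathbb T}k\,dm$, and $A$ is injective on the finite signed measures. ■

Convolution with an $L^2$-function without vanishing Fourier coefficients satisfies this assumption. The backward heat equation is one such case.

The operator $A$ is compact, since it maps the unit ball into the closed convex hull of $\pm k(\mathbb T)$. The functions $A^*\omega=\langle\omega,k(\cdot)\rangle$ are continuous. We may assume that $A$ has dense range, because data components orthogonal to the range do not affect the minimisers.

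We consider the isotropic total variation $\operatorname{TV}(u)=|Du|(\mathbb T)$ and two functionals of second order. For a symmetric matrix $S$, let $|S|_1$ be the nuclear norm (the sum of the absolute values of the eigenvalues) and $|S|_2$ the Frobenius norm. Let $p\in\{1,2\}$. If $D^2u$ is a finite measure, we write $D^2u=\sigma_u\mu_u$ with $\mu_u\ge0$ and $|\sigma_u|_p=1$, and define

$$\mathcal R_p(u):=\mu_u(\mathbb T).$$

Otherwise $\mathcal R_p(u):=+\infty$. We denote by $\mathcal B$ the unit ball of the norm dual to $|\cdot|_p$ under the pairing $Q:S=\operatorname{tr}(QS)$. This is the operator norm for $p=1$ and the Frobenius norm for $p=2$.

All three functionals are lower semi-continuous and vanish exactly on the constants. Modulo constants, their sublevel sets are compact in $L^1(\mathbb T)$. Since $A1\ne0$, the direct method provides a minimiser of (2), which is unique as $A$ is injective. Thus Assumption 2.1 holds.

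**Corollary 3.2.** *Let Assumption 3.1 hold, let $\mathcal R\in\{\operatorname{TV},\mathcal R_1,\mathcal R_2\}$, and let $u^\dagger$ be non-constant and satisfy (4). Then $\Xi:=\partial\mathcal R(u^\dagger)\cap\operatorname{Ran}A^*$ is non-empty, and the space of measures*

$$\mathcal L:=\Bigl\{m:\int\xi\,dm=\int\xi'\,dm\ \text{ for all }\xi,\xi'\in\Xi\Bigr\}$$

*is finite dimensional.*

*Proof.* This follows from Theorem 2.3, because $A$ maps $\mathcal L$ injectively into $\mathcal N$. □

We will use three facts about a vector valued function $w\in BV_{\rm loc}$ (see [3, Lemma 3.76, Thm. 3.78, Prop. 3.92, Thm. 3.108]).

- **(B1)** At $|Dw|$-almost every point $y$, the functions $w(y+r\,\cdot)$ converge in $L^1_{\rm loc}$ as $r\to0$. The limit is either constant, or takes two values $w^\pm$ on the two sides of a hyperplane with unit normal $\nu$.
- **(B2)** If $Dw$ is concentrated on a set of $\sigma$-finite $\mathcal H^{d-1}$-measure, then $Dw=(w^+-w^-)\otimes\nu\,\mathcal H^{d-1}|_J$, where $J$ is the jump set.
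- **(B3)** In the situation of (B2), the restriction of $w$ to almost every line of a given direction is a pure jump function, and its jumps are among the vectors $\pm(w^+-w^-)$.

## 4 First Order Total Variation

**Theorem 4.1.** *Let Assumption 3.1 hold, let $d\ge2$ and $\mathcal R=\operatorname{TV}$. If $u^\dagger$ is constant, then (3) holds. For every other $u^\dagger\in L^1(\mathbb T)$, we have $\mathcal E(\delta)/\delta\to\infty$ as $\delta\to0$.*

*Proof.* The first claim follows from Poincaré's inequality and $A1\neq0$.

Assume that a non-constant $u^\dagger$ satisfies (4). By Corollary 3.2 it has bounded variation. For a smooth vector field $V$ and small $|t|$, let $\Phi_t=\operatorname{Id}+tV$ and $u_t=u^\dagger\circ\Phi_t$. Writing $Du^\dagger=n|Du^\dagger|$, a change of variables gives

$$\operatorname{TV}(u_t)=\int\bigl|D\Phi_t(\Phi_t^{-1}(x))^{T}n(x)\bigr|\,\det D\Phi_t^{-1}(x)\,d|Du^\dagger|(x),$$

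which is differentiable at $t=0$. The quotients $(u_t-u^\dagger)/t$ are bounded in $L^1$ and converge to $V\cdot Du^\dagger$ in distributions. Hence they converge weakly* as measures.

For $\xi\in\Xi$, the function $t\mapsto\operatorname{TV}(u_t)-\int\xi u_t$ is non-negative and vanishes at $0$. As $\xi$ is continuous, we obtain

$$\int\xi\,V\cdot dDu^\dagger=\frac{d}{dt}\Big|_{t=0}\operatorname{TV}(u_t).$$

The right hand side does not depend on $\xi$, so $V\cdot Du^\dagger\in\mathcal L$.

Since $d\ge2$, the non-zero measure $|Du^\dagger|$ has no atoms. There are therefore infinitely many disjoint balls of positive measure, and each of them supports a field $V$ with $V\cdot Du^\dagger\ne0$. This contradicts $\dim\mathcal L<\infty$. □

## 5 Rates for Piecewise Affine Functions

We call a continuous function $u$ on $\mathbb T$ *piecewise affine* if it is affine on each cell of a periodic, locally finite, face-to-face decomposition of $\mathbb R^d$ into convex polytopes. A *crease* is a closed $(d-1)$-dimensional face $\Gamma$ across which $\nabla u$ jumps. With $\nu_\Gamma$ a unit normal,

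$$D^2u=\sum_\Gamma j_\Gamma\,\nu_\Gamma\otimes\nu_\Gamma\,\mathcal H^{d-1}|_\Gamma .$$

The crease is a *valley* if $j_\Gamma>0$, and a *ridge* if $j_\Gamma<0$.

**Definition 5.1.** A piecewise affine function is *1-admissible* if every valley and every ridge with a common point have orthogonal normals. It is *2-admissible* if it depends only on $\nu\cdot x$ for some unit vector $\nu$. ■

The proof of the next theorem shows that near-minimality of $\mathcal R_p$ gives an approximate partial convexity, and hence a one-sided bound on the error. An exact form of this mechanism is used in [2] for proving the extremality of cones. The replacement of a range condition by injectivity and compactness is in the spirit of [12].

**Theorem 5.2.** *Let Assumption 3.1 hold, let $d\ge2$ and $\mathcal R=\mathcal R_p$, and let $u^\dagger$ be $p$-admissible. Then (3) holds. In particular, we have for $\alpha\sim\delta$ that*

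$$\|u_\alpha^\delta-u^\dagger\|_{L^1}=O(\delta)\qquad\text{as }\delta\to0.$$

*Proof.* For a point $x$, let $E_x^+$ and $E_x^-$ be the spans of the normals of the valleys and of the ridges containing $x$. Let $\Pi_x^\pm$ be the orthogonal projections onto these spaces, and put $Q_x:=\Pi_x^+-\Pi_x^-$. By admissibility, $E_x^+\perp E_x^-$, and for $p=2$ the sum of the dimensions is at most one. Hence

$$Q_x\in\mathcal B,\qquad Q_x\mp2\zeta\otimes\zeta\in\mathcal B\quad\text{for all unit vectors }\zeta\in E_x^\pm. \tag{6}$$

Call a smooth field $M\colon\mathbb T\to\mathcal B$ a *calibration* if $M:\sigma_{u^\dagger}=1$ on all creases. The constant field $Q_x$ has this property near $x$, and the conditions are convex. A partition of unity therefore yields, for every $x$, a calibration that equals $Q_x$ near $x$. For every calibration and every $u\in\operatorname{Dom}\mathcal R$,

$$D_M(u):=\int(1-M:\sigma_u)\,d\mu_u=\mathcal R(u)-\mathcal R(u^\dagger)-\int(u-u^\dagger)\operatorname{div}\operatorname{div}M\,dx, \tag{7}$$

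and the first integrand is non-negative.

Assume that (3) fails. Then there are $u_n$ with

$$t_n:=\|u_n-u^\dagger\|_{L^1}>n\bigl(\mathcal R(u_n)-\mathcal R(u^\dagger)\bigr)+n^2\|A(u_n-u^\dagger)\| .$$

Let $w_n:=(u_n-u^\dagger)/t_n$. By (7) we have $\mathcal R(u_n)-\mathcal R(u^\dagger)\ge-Ct_n$, so that $n^2\|Aw_n\|\le1+Cn$. Every weak* cluster point of $(w_n)$ is thus a measure in the kernel of $A$. Consequently $w_n\to0$ weakly*, and (7) implies

$$D_M(u_n)/t_n\to0\qquad\text{for every calibration }M. \tag{8}$$

Call a point *good* if $w_n\to0$ in $L^1$ on some neighbourhood of it. We show that all points are good. As $\mathbb T$ is compact, this contradicts $\|w_n\|_{L^1}=1$.

*Step 1. A point $x$ on no crease is good.* Here $Q_x=0$, so (8) gives $|D^2w_n|(B)\to0$ on a ball $B$ around $x$. By Poincaré's inequality there are affine functions $\ell_n$ with $w_n-\ell_n\to0$ in $L^1(B)$. The weak* convergence of $w_n$ then implies $\ell_n\to0$.

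*Step 2. A point $x$ on a valley is good, provided that all nearby points on no valley are good.* Let $x=0$ and $E:=E_0^+$, and write $z=z'+z''\in E\oplus E^\perp$. Let $M$ be a calibration that equals $Q_0$ near $0$. Let $W$ be a product of two small balls in $E$ and $E^\perp$, such that $M=Q_0$ on $W$ and $W$ meets only cells containing $0$.

Within $W$, the normals of the valleys lie in $E$ and those of the ridges lie in $E^\perp$. The mixed second derivatives of $u^\dagger$ therefore vanish, and

$$u^\dagger(z)=f(z')+g(z'')\qquad\text{on }W.$$

Here $f$ is convex, and $f-f(0)$ is piecewise linear and positively homogeneous. So $E$ is covered by finitely many closed convex cones $C_i$ with non-empty interior, on each of which $f$ is affine. A point $z\in W$ with $z'\in\operatorname{int}C_i$ lies on no valley.

Choose unit vectors $\zeta_i\in\operatorname{int}C_i$, a small closed ball $V$ around $0$, and $h>0$ with $V+[0,2h]\zeta_i\subset W$ for all $i$. Put $V_i:=\{z\in V:z'\in C_i\}$. The compact sets $V_i+h\zeta_i$ and $V_i+2h\zeta_i$ meet no valley, so $w_n\to0$ in $L^1$ on them.

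For $z\in V_i$, the function $u^\dagger$ is affine on the segment $z+[0,2h]\zeta_i$. Thus

$$w_n(z)=2w_n(z+h\zeta_i)-w_n(z+2h\zeta_i)+\frac{u_n(z)-2u_n(z+h\zeta_i)+u_n(z+2h\zeta_i)}{t_n}. \tag{9}$$

The second difference is an integral of $\partial_{\zeta_i}^2u_n$ against a non-negative kernel of mass $h^2$. Moreover, (6) gives $1-Q_0:\sigma\ge2(\zeta_i\cdot\sigma\zeta_i)^-$ whenever $|\sigma|_p=1$, where $(\cdot)^-$ denotes the negative part. The negative part of the last term in (9) therefore has an integral over $V_i$ of at most

$$\frac{h^2}{t_n}\,(\partial_{\zeta_i}^2u_n)^-(W)\le\frac{h^2}{2}\,\frac{D_M(u_n)}{t_n}\to0 .$$

It follows that $w_n^-\to0$ in $L^1(V)$. For every continuous $\chi\ge0$ supported in $V$ we obtain

$$\int\chi|w_n|=\int\chi w_n+2\int\chi w_n^-\to0,$$

which shows that $0$ is good.

*Step 3.* Changing signs, Step 2 also holds with ridges in place of valleys. Together with Step 1, this version shows that every point on a ridge but on no valley is good. Hence all points on no valley are good, and Step 2 covers the remaining ones. □

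## 6 Necessity of Piecewise Affinity

In this section $\mathcal R=\mathcal R_p$, and we work under the following assumption.

**Assumption 6.1.** The set $\Xi$ is non-empty, and either $d=2$ or $u^\dagger$ is Lipschitz. ■

The main step is to show that $G(\nabla u^\dagger)\in\mathcal L$ for every test function $G$. These functions replace the inner variations of Section 4. They are the velocities of the flows $\partial_tu=G(\nabla u)$, which preserve the rank of the Hessian of a smooth function. The difficulty is that $D^2u^\dagger$ is only a measure, so the chain rule cannot be applied twice.

Write $H:=D^2u^\dagger=\sigma\mu$ with $|\sigma|_p=1$. Let $\rho_r(z)=(2\pi r^2)^{-d/2}e^{-|z|^2/(2r^2)}$, and denote by $u_r$, $H_r$, $\mu_r$ the convolutions of $u^\dagger$, $H$, $\mu$ with $\rho_r$. Constants $C$ and $c$ are independent of $r$ and of the point. We use the elementary estimates

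$$r|\nabla\rho_r(z)|+\bigl(1+|z/r|^4\bigr)\rho_r(z)\le C\rho_{2r}(z),\qquad \rho_r(z)\le C\rho_{2r}(z+z')\quad\text{for }|z'|\le r. \tag{10}$$

Let $\xi\in\Xi$. Since $|\int\xi\psi|\le\mathcal R(\psi)$, the Hahn–Banach theorem provides a measurable field $M\colon\mathbb T\to\mathcal B$ with

$$\int\xi\psi\,dx=\int M:D^2\psi\,dx\qquad\text{for all }\psi\in C^\infty(\mathbb T).$$

We define its *defect* at scale $r$ as

$$e_r(x):=\mu_r(x)-M(x):H_r(x)=\int\rho_r(x-y)\bigl(1-M(x):\sigma(y)\bigr)\,d\mu(y).$$

The integrand is non-negative.

**Lemma 6.2.** *We have $\int_{\mathbb T}e_r\,dx\le Cr^2$.*

*Proof.* The integral equals $\mathcal R(u^\dagger)-\int\xi u_r=\int\xi(u^\dagger-u_r)$. The function $\xi$ is bounded, and $\partial_ru_r=r\Delta u_r$ implies $\|u^\dagger-u_r\|_{L^1}\le Cr^2\mathcal R(u^\dagger)$. □

**Lemma 6.3.** *Let $S$ be symmetric with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\dots$, and let $Q,Q'\in\mathcal B$. Put $\varepsilon=|S|_p-Q:S$ and $\varepsilon'=|S|_p-Q':S$. Then, with $C$ depending only on $d$:*

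1. *There is a positive semi-definite $P$ with $|QS-P|\le C(|S|_p\,\varepsilon)^{1/2}$.*
2. *$|S(Q-Q')S|\le C|\lambda_1|(\varepsilon+\varepsilon')+C|\lambda_2||\lambda_1|^{1/2}(\varepsilon+\varepsilon')^{1/2}$.*

*Proof.* We may assume that $S\ne0$, and we work in an orthonormal eigenbasis $(b_i)$. With $N:=Q-Q'$, the entries of $SNS$ are $\lambda_i\lambda_jN_{ij}$.

Let $p=1$, and choose signs $s_i$ with $\lambda_i=s_i|\lambda_i|$. Then $\varepsilon=\sum_i|\lambda_i|(1-s_iQ_{ii})$ has non-negative terms, and $|Qb_i-s_ib_i|^2\le2(1-s_iQ_{ii})$. Hence

$$|\lambda_i|\,|Q_{ii}-s_i|\le\varepsilon,\qquad|\lambda_i|\,|Qb_i-s_ib_i|^2\le2\varepsilon,$$

and likewise for $Q'$. The second inequality gives Item 1 with $P=\operatorname{diag}(|\lambda_i|)$. For Item 2, use the first inequality on the diagonal and the second for the entries with $i<j$.

Let $p=2$. Then $\bigl|Q-S/|S|_2\bigr|_2^2\le2\varepsilon/|S|_2$, which gives Item 1 with $P=S^2/|S|_2$. It also gives $|N|\le C((\varepsilon+\varepsilon')/|\lambda_1|)^{1/2}$, which bounds all entries except for $i=j=1$. For this entry, use $\lambda_1N_{11}=\varepsilon'-\varepsilon-\sum_{j\ge2}\lambda_jN_{jj}$. □

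**Lemma 6.4.** *Let Assumption 6.1 hold. Then $|H_r(x)|\le C/r$ for all $x$ and $0<r\le1$.*

*Proof.* For Lipschitz $u^\dagger$ this follows from $H_r=\nabla u^\dagger*\nabla\rho_r$. For $d=2$ we use an approximate monotonicity formula. Let

$$\gamma_r(x):=\mu_r(x)-|H_r(x)|_p=\min_{Q\in\mathcal B}\int\rho_r(x-y)\bigl(1-Q:\sigma(y)\bigr)\,d\mu(y).$$

Choosing $Q=M(x')$ and using (10), we find $\gamma_r(x)\le Ce_{2r}(x')$ for almost every $x'\in B_r(x)$. Averaging over $x'$ and applying Lemma 6.2 gives $\gamma_r(x)\le Cr^{2-d}=C$.

Next we claim that

$$\partial_r\bigl(rH_r(x)\bigr)=\int\rho_r(x-y)\;z\otimes(\sigma(y)z)\,d\mu(y),\qquad z:=\frac{y-x}{r}. \tag{11}$$

If $u^\dagger$ is smooth, then $H_r(x)=\int\rho_1(z)H(x+rz)\,dz$. The identity $\partial_kH_{ij}=\partial_iH_{kj}$ and an integration by parts give

$$r\,\partial_r(H_r)_{ij}(x)=\sum_k\int\rho_1(z)(z_iz_k-\delta_{ik})H_{kj}(x+rz)\,dz,$$

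which is (11). The general case follows by mollification.

Fix $x$. The function $\theta(r):=r|H_r(x)|_p$ is locally Lipschitz. At a point of differentiability, $\theta'(r)=Q:\partial_r(rH_r(x))$, where $Q\in\mathcal B$ satisfies $Q:H_r(x)=|H_r(x)|_p$ and so attains the minimum in $\gamma_r(x)$. By Item 1 of Lemma 6.3,

$$z\cdot Q\sigma z\ge-C|z|^2(1-Q:\sigma)^{1/2}.$$

Now (11), the Cauchy–Schwarz inequality and (10) yield

$$\theta'(r)\ge-C\gamma_r(x)^{1/2}\mu_{2r}(x)^{1/2}\ge-C\bigl(m(r)/r\bigr)^{1/2},\qquad m(r):=r\sup_x\mu_r(x).$$

Here we have used that $\sup\mu_{2r}\le\sup\mu_r$. Since $r\mu_r(x)=\theta(r)+r\gamma_r(x)$, integration gives

$$m(r)\le C+C\int_r^1\bigl(m(s)/s\bigr)^{1/2}ds .$$

The finite number $m^*:=\sup_{[r,1]}m$ therefore satisfies $m^*\le C+C\sqrt{m^*}$, and is bounded independently of $r$. □

**Proposition 6.5.** *Let Assumption 6.1 hold. Then $G(\nabla u^\dagger)\in\mathcal L$ for every $G\in C_c^\infty(\mathbb R^d)$.*

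*Proof.* Let $\xi,\xi'\in\Xi$, with fields $M,M'$ and defects $e_r,e_r'$. Put $N:=M-M'$ and $\bar e_r:=e_r+e_r'$. The chain rule gives

$$\int(\xi-\xi')\,G(\nabla u_r)=\int\sum_k(\partial_kG)(\nabla u_r)\;N:\partial_kH_r+\int(D^2G)(\nabla u_r):(H_rNH_r). \tag{12}$$

As $r\to0$, the left hand side tends to $\int(\xi-\xi')G(\nabla u^\dagger)$. We show that both terms on the right tend to zero.

For the first term, write $N:\sigma=(1-M':\sigma)-(1-M:\sigma)$ as a difference of two non-negative quantities. By (10),

$$|N(x):\partial_kH_r(x)|\le\frac Cr\,\bar e_{2r}(x).$$

By Lemma 6.2, the first term is $O(r)$.

For the second term, let $\lambda_i(x)$ be the eigenvalues of $H_r(x)$, ordered as in Lemma 6.3. We have $|\lambda_1|\le\mu_r$ and $|H_r|_p-M:H_r\le e_r$, and likewise for $M'$. Lemmas 6.2–6.4 and the Cauchy–Schwarz inequality imply

$$\int|H_rNH_r|\le\frac Cr\int\bar e_r+C\Bigl(\int\lambda_2^2\,\mu_r\Bigr)^{1/2}\Bigl(\int\bar e_r\Bigr)^{1/2}\le Cr+CI_r^{1/2},$$

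where

$$I_r:=\int_{\mathbb T}(r\lambda_2)^2\mu_r\,dx=\int_{\mathbb T}\int_{\mathbb R^d}\bigl(r\lambda_2(y+rz)\bigr)^2\rho_1(z)\,dz\,d\mu(y).$$

By (B1), for $\mu$-almost every $y$ the functions $U_r:=\nabla u^\dagger(y+r\,\cdot)$ converge in $L^1_{\rm loc}$ to a function $U$ that is constant or a planar step. For such $y$, the averages of $|\nabla u^\dagger|$ over all balls centred at $y$ are bounded. This controls the Gaussian tails, and we obtain for every $z$ that

$$rH_r(y+rz)=\int U_r(w)\otimes\nabla\rho_1(z-w)\,dw\ \to\ (DU*\rho_1)(z).$$

The limit has rank at most one, so $r\lambda_2(y+rz)\to0$. By Lemma 6.4, $r\lambda_2$ is uniformly bounded. Dominated convergence now gives $I_r\to0$. □

Together with Corollary 3.2, this will show that $\nabla u^\dagger$ has finitely many values. That alone does not exclude infinitely many pieces, so we use the defect estimate once more.

Call two matrices $s,s'$ of the form $\pm\nu\otimes\nu$, $|\nu|=1$, *compatible* if $Q:s=Q:s'=1$ for some $Q\in\mathcal B$. For $p=2$ this forces $s=Q=s'$. For $p=1$, compatibility of $\nu\otimes\nu$ and $-\nu'\otimes\nu'$ forces $Q\nu=\nu$ and $Q\nu'=-\nu'$, and hence $\nu\perp\nu'$.

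**Proposition 6.6.** *Assume that $\Xi\ne\emptyset$ and that $\nabla u^\dagger$ takes almost everywhere one of finitely many values. Then $u^\dagger$ is piecewise affine. If two creases meet in a set of dimension $d-2$, then the values of $\sigma$ on them are compatible.*

*Proof.* The level sets of $\nabla u^\dagger$ have finite perimeter, so (B2) applies. The jumps belong to the finite set $Z$ of non-zero differences of values. As $H$ is symmetric, each jump is parallel to the normal. Thus $\sigma$ takes values in a finite set $\Sigma$ of matrices $\pm\nu\otimes\nu$, and we can write $H=\sum_{s\in\Sigma}s\,\mu^s$ with mutually singular measures $\mu^s\ge0$.

Since $\mathcal B$ is compact and $\Sigma$ is finite, there is $c_0>0$ such that $s,s'\in\Sigma$ are compatible whenever $Q:s>1-c_0$ and $Q:s'>1-c_0$ for some $Q\in\mathcal B$. Call $s$ *active* at $x$ if $M(x):s>1-c_0$. Matrices active at the same point are compatible, and

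$$\sum_{s\text{ not active at }x}\mu^s_r(x)\le e_r(x)/c_0. \tag{13}$$

*Step 1. The positive part of $H$ is a Hessian.* Let $H^+$ be the sum of the terms $s\mu^s$ with $s$ positive semi-definite. For fixed $x$, let $\Pi$ be the orthogonal projection onto the span of the ranges of the positive active matrices. By compatibility, $\Pi s=s$ for positive active $s$, and $\Pi s=0$ for negative active $s$. Therefore (10) and (13) give

$$|\Pi\,\partial_kH_r(x)-\partial_kH_r^+(x)|\le\frac Cr\,e_{2r}(x).$$

The entry $(\Pi\,\partial_kH_r)_{ij}$ is symmetric in $j$ and $k$. With Lemma 6.2 we obtain

$$\|\partial_k(H_r^+)_{ij}-\partial_j(H_r^+)_{ik}\|_{L^1(\mathbb T)}\le Cr .$$

Letting $r\to0$ shows that the rows of $H^+$ are curl-free. As $H^+$ is symmetric and positive semi-definite, $H^+=D^2f$ for a convex function $f$ on $\mathbb R^d$. The function $g:=f-u^\dagger$ has the Hessian $H^+-H$, and is convex as well.

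*Step 2. There are locally finitely many pieces.* By (B2), the jumps of $\nabla f$ lie in $Z$. Choose a basis $b_1,\dots,b_d$ with $b_k\cdot\zeta\ne0$ for all $k$ and all $\zeta\in Z$. Let $P$ be any parallelepiped with edges in these directions.

By (B3), on almost every line of direction $b_k$ the function $\nabla f$ changes only by jumps in $Z$. Along such a line, $b_k\cdot\nabla f$ is non-decreasing, and every jump raises it by at least $\min_{\zeta\in Z}|b_k\cdot\zeta|>0$. Since $\nabla f$ is bounded on $P$, the number of jumps within $P$ is bounded uniformly over these lines.

Two points of $P$ can be joined within $P$ by $d$ segments of directions $b_1,\dots,b_d$. By Fubini's theorem, $\nabla f(x)-\nabla f(x')$ thus belongs to a fixed finite set for almost all $(x,x')\in P\times P$. So $\nabla f$ has finitely many values almost everywhere on $P$.

A convex function has at most one supporting affine function of a given slope. Hence $f$ is on $P$ the maximum of finitely many affine functions, and the same holds for $g$. The domains of affinity of $f$ and $g$ are periodic, because their Hessians are. Intersecting them with each other and with the translates of a fundamental parallelepiped of $\Lambda$ shows that $u^\dagger=f-g$ is piecewise affine.

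*Step 3. Compatibility.* Assume that creases with incompatible values $s,s'$ meet in a set of dimension $d-2$. For small $r$, the $r$-neighbourhood of this set has volume at least $cr^2$, and on it $\mu_r^s\ge c/r$ and $\mu_r^{s'}\ge c/r$. At each point, one of $s,s'$ is not active. So (13) gives $\int e_r\ge cr$, which contradicts Lemma 6.2. □

**Theorem 6.7.** *Let Assumption 3.1 hold and $\mathcal R=\mathcal R_p$. Assume that $u^\dagger\in L^1(\mathbb T)$ satisfies (4), and that $d=2$ or $u^\dagger$ is Lipschitz. Then $u^\dagger$ is piecewise affine. If $p=1$, every valley and every ridge that meet in a set of dimension $d-2$ have orthogonal normals. If $p=2$, then $u^\dagger$ is 2-admissible.*

*Proof.* We may assume that $u^\dagger$ is not constant. By Corollary 3.2, Assumption 6.1 holds and $\dim\mathcal L<\infty$. If the essential range of $\nabla u^\dagger$ were infinite, test functions $G$ with disjoint supports would give infinitely many independent functions $G(\nabla u^\dagger)$. By Proposition 6.5 this is impossible. Thus Proposition 6.6 applies, which proves the first two claims.

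Let $p=2$, and consider a crease contained in a hyperplane $P$ together with one of its $(d-2)$-dimensional faces. The gradient jumps around this face add up to zero, so a second crease contains it. By compatibility, this crease lies in $P$ as well. Hence the union of the creases in $P$ has no relative boundary, and equals $P$.

Two non-parallel hyperplanes meet in dimension $d-2$, so compatibility implies that all creases have the same normal $\nu$. For $\zeta\perp\nu$, the derivative $\partial_\zeta u^\dagger$ is then constant, and it vanishes by periodicity. □

## 7 Characterisation of Linear Convergence

**Theorem 7.1.** *Let $d=2$, let Assumption 3.1 hold, and let $\mathcal R\in\{\operatorname{TV},\mathcal R_1,\mathcal R_2\}$. For $u^\dagger\in L^1(\mathbb T)$, the following are equivalent:*

1. *We have $\liminf_{\delta\to0}\mathcal E(\delta)/\delta<\infty$.*
2. *For every parameter choice $\alpha\sim\delta$ we have $\|u_\alpha^\delta-u^\dagger\|_{L^1}=O(\delta)$, uniformly over $\|y^\delta-y\|\le\delta$.*
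3. *We have $\mathcal R(u^\dagger)<\infty$, and the variational inequality (3) holds.*
4. *The function $u^\dagger$ is constant if $\mathcal R=\operatorname{TV}$, and $p$-admissible if $\mathcal R=\mathcal R_p$.*

*For $d\ge3$, the implications $4\Rightarrow3\Rightarrow2\Rightarrow1$ remain true. So does $1\Rightarrow4$ if $\mathcal R=\operatorname{TV}$, or if $\mathcal R=\mathcal R_2$ and $u^\dagger$ is Lipschitz.*

*Proof.* The implication $4\Rightarrow3$ is contained in Theorems 4.1 and 5.2. Lemma 2.2 gives $3\Rightarrow2$, and $2\Rightarrow1$ is obvious. Finally, $1\Rightarrow4$ follows from Theorems 4.1 and 6.7. For $\mathcal R_1$ we use here that, in the plane, two different creases with a common point meet in dimension $0=d-2$. □

In particular, in the plane a linear rate for one operator satisfying Assumption 3.1 implies a linear rate for all of them.

**Example 7.2.** Let $d=2$. On the square torus, every sum $f(x_1)+g(x_2)$ of periodic linear splines is 1-admissible. It is 2-admissible only if one summand is constant.

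There are also 1-admissible functions with arbitrarily many crease directions. Let $Z\subset\mathbb R^2$ be a periodic discrete set whose Delaunay triangulation has only acute triangles. Let

$$f(x)=\max_{z\in Z}\bigl(2z\cdot x-|z|^2\bigr),$$

and let $g$ be the piecewise affine interpolant of $|x|^2$ on this triangulation. Then $u^\dagger=f-g$ is periodic. Its valleys are the Voronoi edges, and its ridges are the Delaunay edges. Each Voronoi edge meets only its dual Delaunay edge, and does so at a right angle. Hence $\mathcal R_1$ recovers $u^\dagger$ at a linear rate.

In contrast, a square pyramid on a flat background is not 1-admissible, since its ridges meet the valleys at its base at an angle of $\pi/4$. No non-constant smooth function is admissible either. ■

**Remark 7.3.** In [13] the error is measured by $\mathcal R$ itself. This is impossible here: for $d=2$, an a-priori choice $\alpha=\alpha(\delta)$ and non-constant $u^\dagger$, the estimate $\mathcal R(u_\alpha^\delta-u^\dagger)=O(\delta)$ cannot hold uniformly over the data.

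Assume that it does. As $\mathcal R$ is invariant under the addition of constants, we have $\langle A1,Au_\alpha^\delta-y^\delta\rangle=0$. With Poincaré's inequality this gives a linear rate in $L^1$. So $\mathcal R=\mathcal R_p$, and $u^\dagger$ is piecewise affine.

Choose $G$ such that the step function $\varphi=G(\nabla u^\dagger)\in\mathcal L$ is non-constant and $\|A\varphi\|=1$. Apply the proof of Theorem 2.3 to $\eta=\pm A\varphi$ along a common subsequence. The number $c$ is the same for both signs, and the $w_n$ have $L^1$-limits $w_\pm$ with bounded Hessian. By (5) we have $Aw_\pm=\pm A\varphi-c\omega_0$. Thus $2\varphi=w_+-w_-\in W^{1,1}(\mathbb T)$, which is absurd. ■

## 8 Conclusion

For operators on the two-dimensional torus that have a continuous kernel and are injective on measures, we have found all solutions at which total variation regularisation of order one or two converges linearly in $L^1$. At order one there are only the constants. At order two, the counterparts of sparse vectors are the admissible piecewise affine functions, and this class is considerably larger for the nuclear norm than for the Frobenius norm.

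In dimensions $d\ge3$ our converse for the second order assumes a Lipschitz solution. For the nuclear norm it also leaves open the case of non-orthogonal valleys and ridges that meet only in dimension less than $d-2$. Domains with boundary and orders higher than two are not treated.
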